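# Battery Sharing under Line Constraints: The Storage Cost of Not Knowing the Weather

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generators that share one battery over unconstrained lines need no forecasts. When lines have finite capacity, energy must be moved before it is known where it will be needed. This paper bounds the extra storage this costs. We consider lossless networks of $N$ sites whose line capacities, and whose nonzero battery sizes, vary by at most a factor polynomial in $N$. When line flows are controllable, we give a forecast-free policy that leaves exactly as little energy unserved as a clairvoyant planner, on every net generation trace and over every horizon. It uses $1+\delta$ times the planner's line capacity and $O(\delta^{-1}\log^2(N/\delta))$ times its storage. When flows obey Kirchhoff's laws, the same bound holds for traces that the planner can serve with no curtailment or loss of load. For fixed $\delta$, this is optimal up to a factor $O((\log\log N)^2)$. Finally, we show that Kirchhoff flows combined with curtailment of local surplus can force a storage factor of order $N$, whatever constant factor is allowed on the lines.

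## I. Introduction

Storage can turn intermittent wind and solar generation into a reliable supply, but it is expensive. Deulkar, Nair and Kulkarni [1] showed that sharing can reduce the expense dramatically. At the level of large deviations exponents, $N$ independent Markov users together need no larger a battery than the most demanding of them needs alone. Their data indicate that this economy of scale requires sites hundreds of kilometres apart. Their model, however, has no transmission constraints, and they leave open the tradeoff between battery sizing, battery placement and line capacity.

Line constraints change the nature of the problem. With a single battery, greedy operation minimizes unserved energy on every trace, so the battery can be sized by replaying historical data. In a network, the best flow today depends on where tomorrow's deficit occurs. One can still size the network by solving a linear program on historical data, but that program knows the future. If a real operator needs $N$ times the storage it reports, the overhead is as large as the saving from sharing.

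Our main aim is to determine this overhead for arbitrary networks, with *no statistical assumption on the weather*. We give the operator $\beta$ times the line capacity of a clairvoyant planner, and ask what factor $\alpha$ on the batteries lets it match the planner's unserved energy. The table gives the worst-case answers for lossless networks whose parameters have polynomial spread. Here $\delta\in(0,1]$ is fixed, and a site can curtail only its own surplus.

| Flows | Traces | Line factor $\beta$ | Storage factor $\alpha$ |
|---|---|---|---|
| Controllable | all | $1$ | $\Omega(N)$ |
| Controllable | all | $1+\delta$ | $O(\log^2N)$ and $\Omega(\log N)$ |
| Kirchhoff | servable with no curtailment or loss | $1+\delta$ | $O(\log^2N)$ and $\Omega((\log N/\log\log N)^2)$ |
| Kirchhoff | all | any constant | $\Omega(N)$ |

Thus, with controllable flows and a little spare line capacity, whatever economy of scale a network offers under perfect forecasts survives in real time up to a polylogarithmic factor. The statement fails if either the spare capacity or the controllability is removed.

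### Related literature

Energy sharing between two battery-equipped generators is studied in [2]. Kanoria, Montanari, Tse and Zhang [3] quantify the tradeoff between storage and transmission on one- and two-dimensional grids with i.i.d. inputs. Like them, we view storage as a link in time. Qin, Chow, Yang and Rajagopal [4] treat general networks with i.i.d. or Markov inputs. Their guarantee is an additive gap in average cost, which does not preserve very small loss rates.

For arbitrary inputs, the closest results concern packet buffers. Awerbuch et al. [5] match an offline single-destination schedule on general dynamic networks using buffers $O(N)$ times larger. Much smaller buffers suffice on directed paths and trees [6], [7]. On a path, our problem resembles gradient clock synchronization, where logarithmic bounds are tight [8]. We know of no published bound for general networks and arbitrary inputs that is polylogarithmic in $N$, independent of the horizon, and valid with nearly unchanged lines.

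Several of our tools are borrowed. The selection rule in Section III-G is a form of Blackwell approachability [9] and defensive forecasting [10]. Section III-F uses the standard uncrossing argument behind lexicographically optimal flows [11]. The example in Section II adapts the halving argument for cup games [12], and the example without spare capacity is inspired by the variable-processor cup game [13].

## II. Case Study

We begin with an example in which spare line capacity cannot replace forecasts. Take a complete binary tree of depth $d$, with a battery of size 2 at each leaf and none elsewhere. Batteries start half full, and charge is measured from that level. Fix an integer $\beta\ge1$. The line above a node of height $k$ carries at most $c_k=(2\beta)^{-k-1}$ units per slot.

The trace has rounds $k=d,\dots,1$. Round $k$ lasts $2^{k-1}/c_{k-1}$ slots and is attached to a node $v_k$ of height $k$, with $v_d$ the root. When it ends, one child of $v_k$ is named $v_{k-1}$. In the next slot, each leaf below $v_{k-1}$ has a deficit of 1, and each leaf below its sibling has a surplus of 1. All other net generation is zero.

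A planner who knows the trace spends round $k$ moving $2^{k-1}$ units, spread evenly over the leaves, from the sibling's subtree to that of $v_{k-1}$. It never loses load.

Now give a forecast-free operator batteries of size $2\alpha$ and lines $\beta$ times larger, and suppose it never loses load. Always let $v_{k-1}$ be the child whose leaves have the smaller average charge. Let $\mu_k$ be the average charge below $v_k$ at the end of round $k$, so that $\mu_d=0$. For $1\le k<d$, the line above $v_k$ brings in at most $2^k/4$ units during the round. Hence $\mu_k\le\mu_{k+1}-3/4$. In the slot after round 1, the leaf $v_0$ loses at least another $1/2$. Therefore $\alpha\ge d/2$.

## III. Methods: A mathematical foundation for sharing without forecasts

### A. Notation

Absolute values and inequalities between vectors are componentwise. For a sequence $h$ and a set of slots $I$, we write $h(I)=\sum_{s\in I}h(s)$. Intervals consist of integers, $\mathbf 1_x$ is the indicator vector of $x$, and $s\wedge t=\min(s,t)$. Logarithms are natural unless marked otherwise.

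### B. Model

The network is a connected simple graph $(V,E)$ with $N\ge2$ sites and arbitrarily oriented lines. A *design* consists of battery sizes $B_i\ge0$, not all zero, and line capacities $C_e>0$. For a flow $f\in\mathbb R^E$, let $(Df)_i$ be the net outflow from site $i$. Flows lie in a subspace $\mathcal U$ of one of two kinds.

- *Controllable flows:* $\mathcal U=\mathbb R^E$.
- *Kirchhoff flows* (the DC approximation of an AC grid): $f_{ij}=b_{ij}(\theta_i-\theta_j)$ for some phase angles $\theta$, where the susceptances $b_{ij}>0$ are given.

On a tree the two coincide.

A *trace* is any sequence $r(1),r(2),\dots\in\mathbb R^V$ of net generation vectors. In slot $t$, a *schedule* chooses a flow $f(t)\in\mathcal U$ and an accepted net generation $y(t)$, with $y_i(t)$ between $0$ and $r_i(t)$. If $y_i(t)<r_i(t)$, surplus is *curtailed*. If $y_i(t)>r_i(t)$, *load is lost*. Batteries start half full, and the charge measured from that level evolves as

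$$q(t)=q(t-1)+y(t)-Df(t),\qquad q(0)=0. \tag{1}$$

The schedule is *feasible* for $(B,C)$ if $|q(t)|\le B/2$ and $|f(t)|\le C$ throughout. A sequence $y$ is *balanced* if each of its finite prefixes admits flows in $\mathcal U$ satisfying these bounds. A balanced trace is thus one that can be served with no curtailment or loss.

Our bounds involve the spread of time scales in the design. Let $\tau$ be the least number such that every zero-sum vector $z$ with $|z|\le B$ equals $Dg$ for some $g\in\mathcal U$ with $|g|\le\tau C$. Define

$$\sigma=\max\Big\{1,\Big\lfloor\min_{i:B_i>0}\frac{B_i}{\sum_{e\ni i}C_e}\Big\rfloor\Big\},\qquad \kappa=\max\{2,\tau/\sigma\}.$$

Any zero-sum $z$ can be routed by a flow derived from phase angles. Such a flow is acyclic, so it carries at most $\|z\|_1/2$ on each line. Writing $B_{\min}$ for the smallest nonzero battery size, we obtain

$$\kappa\le N^2\,\frac{B_{\max}}{B_{\min}}\,\frac{C_{\max}}{C_{\min}}. \tag{2}$$

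### C. Unserved energy

The *unserved energy* of a schedule up to time $T$ is

$$U(T)=\sum_{t\le T}\sum_i\big(y_i(t)-r_i(t)\big)^+.$$

Let $U^*(T)$ be its minimum over schedules feasible for $(B,C)$. This is the clairvoyant benchmark: the minimizer may depend on $T$ and on the entire trace.

An *$(\alpha,\beta)$-policy* chooses $y(t)$ and $f(t)$ from $r(1),\dots,r(t)$ alone, and always produces a schedule feasible for $(\alpha B,\beta C)$. The term "balanced" and the benchmark $U^*$ always refer to the original design.

### D. Storage scaling

For $\delta\in(0,1]$ and a sufficiently large absolute constant $c$, let

$$\alpha_0=\frac c\delta\,\log\frac\kappa\delta\,\log\frac{N\kappa}\delta.$$

**Theorem 1.** *Suppose flows are controllable. For every network, design and $\delta\in(0,1]$, there is an $(\alpha_0,1+\delta)$-policy with $U(T)=U^*(T)$ for every trace and every $T$.*

The policy loses load exactly in the slots where $U^*$ increases. The theorem also yields a rule for sizing and placement.

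**Corollary 1.** *Suppose flows are controllable and the trace is random, with any law. Let $\varrho=C_{\max}/C_{\min}$. If the design $(B,C)$ has $\mathbb E\,U^*(T)\le\epsilon$, then a policy that does not know the law achieves $\mathbb E\,U(T)\le\epsilon$ with lines $(1+\delta)C$ and suitably placed storage of total size*

$$O\big(\delta^{-1}\log^2(N\varrho/\delta)\big)\sum_iB_i.$$

*Proof.* Add $\sum_jB_j/N$ to every battery. This doubles the total, does not increase $U^*$, and gives $\kappa\le N^2(N+1)\varrho$ by (2). Apply Theorem 1. ∎

As the value of a linear program, $U^*(T)$ is jointly convex in $(B,C)$. Sizing, placement and line provisioning can therefore be done in one convex program that ignores causality, followed by the enlargement in Corollary 1.

We next turn to Kirchhoff flows.

**Theorem 2.** *Suppose flows are Kirchhoff flows, and let $\delta\in(0,1]$.*

*(a) For every network and design, there is an $(\alpha_0,1+\delta)$-policy that serves every balanced trace with no curtailment or loss of load.*

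*(b) For infinitely many $N$, there is a design with equal batteries and $\kappa\le N^6$ on which every $(\alpha,1+\delta)$-policy that loses no load on balanced traces has*

$$\alpha\ge\frac1{230\,\delta}\left(\frac{\log N}{\log(\delta^{-1}\log N)}\right)^2.$$

The restriction to balanced traces in part (a) cannot be removed.

**Theorem 3.** *Let $\beta\ge1$ and $N=3m+2$ with $m\ge5$. There is a ring of $N$ sites with Kirchhoff flows, equal batteries and $\kappa\le\beta N^4$ with the following property. Every $(\alpha,\beta)$-policy that loses no load on traces with $U^*\equiv0$ has $\alpha\ge N/10$.*

Finally, Theorem 1 needs its spare line capacity.

**Proposition 1.** *Consider the complete graph on an even number $N\ge4$ of sites, with controllable flows, unit lines and batteries of size 2. If $0\le\delta\le N^{-2}$, every $(\alpha,1+\delta)$-policy that loses no load on balanced traces has $\alpha\ge N/3-1$.*

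These results have three limitations.

1. Lines and batteries are lossless, and reliability is measured by unserved energy. We do not claim to minimize the number of slots with loss of load.
2. The policy is centralized. It solves linear programs over the observed history in every slot, and we have not optimized its constants.
3. For controllable flows, a factor of $\log N$ remains between Theorem 1 and the example of Section II.

### E. Proof of Theorems 1 and 2(a)

For Theorem 1, we choose the accepted net generation greedily. Among vectors $y(t)$ between $0$ and $r(t)$ for which $y(1),\dots,y(t)$ is balanced, take one maximizing $\sum_i|y_i(t)|$. The choice $y(t)=0$ is always available. We prove in Section III-F that this rule gives

$$U(T)=U^*(T)\quad\text{for all }T. \tag{3}$$

For Theorem 2(a), take $y=r$. If the trace ever ceases to be balanced, set $y=0$ and $f=0$ from then on.

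It remains to choose flows causally for a balanced sequence $y$ that is revealed one slot at a time. The policy will keep an estimate of the flows a clairvoyant planner could have used so far. When it revises that estimate, it sends the difference slowly through the spare line capacity.

**Histories.** Let $\mathcal H_t$ be the nonempty polytope of flow sequences $h(1),\dots,h(t)$ that serve $y(1),\dots,y(t)$ feasibly for $(B,C)$. Restriction maps $\mathcal H_{t+1}$ into $\mathcal H_t$. By (1), every history $h$ and every interval $I$ in its domain satisfy

$$|y(I)-Dh(I)|\le B, \tag{4}$$

with $B/2$ in place of $B$ if $I$ starts at slot 1. In slot $t$, the policy selects some $h^t\in\mathcal H_t$ by a rule given in Section III-G.

**Parameters.** Set

$$J=\lceil\log_2(\kappa/\delta)\rceil+2,\qquad \Lambda=c_0\log(N\kappa/\delta),\qquad K=\lceil3600J\Lambda/\delta^2\rceil.$$

We take the absolute constant $c_0$ large enough that

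$$\Lambda\ge\log(16N^2K^22^J). \tag{5}$$

This is possible because the right side is $O(\log(N\kappa/\delta))+2\log\Lambda$. Let $L_j=2^j\sigma$ for $0\le j<J$, and let $H=L_{J-1}$. Note that $H\ge2\tau/\delta$.

**Revisions.** A *block of level $j$* is an interval $(aL_j,(a+1)L_j]$ with $a\ge0$ an integer. Write $n(I)$ for the last slot of a block $I$. Let $n_j(s)$ be the last slot of the level-$j$ block containing $s$, and let $n_{-1}(s)=s$. For a block $I$ of level $j$, define

$$R_I(t)=\sum_{s\in I,\ s\le t}\Big(h^{t\wedge n_j(s)}(s)-h^{t\wedge n_{j-1}(s)}(s)\Big),\qquad R_I=R_I(n(I)).$$

For all $t$,

$$|R_I(t)|\le2|I|\,C,\qquad |DR_I(t)|\le2B. \tag{6}$$

The first bound is immediate. For $j\ge1$, $R_I(t)$ is either zero or the difference of two histories summed over the left half of $I$, so (4) gives the second. For $j=0$ and $\sigma=1$, we have $R_I(t)=0$. For $j=0$ and $\sigma>1$, the second bound follows from the first and the definition of $\sigma$ at sites with $B_i>0$. At sites with $B_i=0$, all histories have the same net outflow in each slot.

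**Flows.** The flow $f(t)$ is the sum of three parts.

1. The current estimate $h^t(t)$.
2. The block revisions. Each $R_I$ is sent in equal instalments over the $K|I|$ slots after $n(I)$.
3. A correction for the remote past. At each time $aH$, with $a\ge1$, choose $g_a\in\mathcal U$ with $|g_a|\le\tau C$ and
$$Dg_a=D\big(h^{aH}-h^{(a-1)H}\big)\big([1,(a-1)H]\big).$$
This is possible by (4) and the definition of $\tau$, and we take $g_1=0$. Send $g_a$ in equal instalments over the next $H$ slots.

This rule is causal, and $f(t)\in\mathcal U$.

For a multiple $u$ of $\sigma$, let

$$\mathcal A_u=\{I:\ n(I)\le u<n(I)+K|I|\}.$$

These are the blocks whose revisions are sent during $(u,u+\sigma]$. There are at most $K$ of each level. Let $\lambda_I(u)\in[0,1]$ be the fraction of $R_I$ still unsent at time $u$. We prove in Section III-G that the histories can be selected causally so that, for every such $u$,

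$$\Big|\sum_{I\in\mathcal A_u}\frac{R_I}{|I|}\Big|\le\frac{\delta K}2\,C,\qquad\Big|\sum_{I\in\mathcal A_u}\lambda_I(u)\,DR_I\Big|\le\frac{\delta K}2\,B. \tag{7}$$

**Line loads.** The three parts of $f(t)$ are bounded by $C$, $\delta C/2$ and $\tau C/H\le\delta C/2$. Hence $|f(t)|\le(1+\delta)C$.

**Battery charges.** Fix $t$ and let $a=\lfloor t/H\rfloor$. Split $(aH,t]$ into its maximal completed blocks, of which there are at most $J-1$, and a final interval $I'$ of fewer than $\sigma$ slots.

Suppose that all revisions and corrections issued by time $t$ had been sent in full. The revisions telescope over levels, and the corrections telescope over top-level blocks. The charge would therefore be

$$(y-Dh^{aH})([1,aH])+\sum_{I\text{ maximal}}(y-Dh^{n(I)})(I)+\sum_{s\in I'}\big(y(s)-Dh^s(s)\big).$$

By (4), the first two terms are bounded by $B/2$ and $(J-1)B$. If $I'$ is nonempty and lies in the level-0 block $I$, the third equals $(y-Dh^t)(I')+DR_I(t)$. By (4) and (6), it is bounded by $3B$.

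The actual charge differs from this by the unsent amounts. That of $g_a$ contributes at most $B$. At time $u=\sigma\lfloor t/\sigma\rfloor$, the unsent revisions contribute at most $\delta KB/2$ by (7). Between $u$ and $t$, their contribution changes by at most $\sigma\sum_j2B/L_j\le4B$. Thus

$$|q(t)|\le(J+8+\delta K/2)\,B.$$

A storage factor of $2J+16+\delta K=O(J\Lambda/\delta)$ suffices, and this is at most $\alpha_0$. ∎

### F. Proof of (3)

Form an undirected graph on $V\times\{1,2,\dots\}$. Each layer is a copy of the network, and $(i,t)$ is joined to $(i,t+1)$ by an edge of capacity $B_i/2$ that carries $q_i(t)$. Equation (1) is then flow conservation. Write $\operatorname{cap}(A)$ for the capacity of the boundary of a finite vertex set $A$, and $y(A)$ for the sum of $y$ over $A$.

Gale's theorem [14] states that a zero-sum supply vector can be routed in a finite capacitated graph if and only if no vertex set has net supply exceeding its boundary capacity. Apply it with layer $T+1$ merged into one vertex that absorbs the total supply. We find that $y(1),\dots,y(T)$ is balanced if and only if

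$$|y(A)|\le\operatorname{cap}(A)\quad\text{for all }A\subseteq V\times[1,T]. \tag{8}$$

Call $A$ *starved* if $y(A)=-\operatorname{cap}(A)$, and *flooded* if $y(A)=\operatorname{cap}(A)$. Since cut capacity is submodular, starved sets are closed under union and intersection. Moreover, if $A$ is starved and $A'$ is flooded, then

$$\operatorname{cap}(A\setminus A')+\operatorname{cap}(A'\setminus A)\le\operatorname{cap}(A)+\operatorname{cap}(A')=y(A'\setminus A)-y(A\setminus A').$$

The inequality holds for every undirected cut function. By (8), it follows that $A\setminus A'$ is starved.

Suppose the greedy rule loses load at $(i,t)$. Then $y_i(t)$ could not be lowered, so some starved subset of $V\times[1,t]$ contains $(i,t)$. Let $Z$ be the smallest such set. We claim that $Z$ contains no vertex $(j,s)$ at which surplus was curtailed.

Suppose it does. If a flooded set $A'\subseteq V\times[1,t]$ contained $(j,s)$ but not $(i,t)$, then $Z\setminus A'$ would contradict the minimality of $Z$. So there is no such set. This rules out $s<t$, because the greedy choice in slot $s$ provides a flooded subset of $V\times[1,s]$ containing $(j,s)$.

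If $s=t$, then every flooded set containing $(j,t)$ contains $(i,t)$, and every starved set containing $(i,t)$ contains $(j,t)$. We can therefore lower $y_i(t)$ and raise $y_j(t)$ by the same small amount without violating (8). This contradicts the greedy choice and proves the claim.

Let $A$ be the union of the sets $Z$ over all losses up to time $T$. It is starved, contains every loss, and contains no curtailment. Hence $r(A)=-\operatorname{cap}(A)-U(T)$. Any feasible schedule with accepted net generation $y'$ has $y'(A)\ge-\operatorname{cap}(A)$. Its unserved energy is therefore at least $y'(A)-r(A)\ge U(T)$. Since $y$ is itself balanced, (3) follows. ∎

### G. Proof of (7)

The bounds (6) alone give (7) with $2JK$ in place of $\delta K/2$. We will select the histories so that the revisions cancel as martingale increments would.

**Chains.** Fix a positive multiple $u$ of $\sigma$. The *age* of $I\in\mathcal A_u$ is

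$$\lfloor(u-n(I))/|I|\rfloor\in\{0,\dots,K-1\}.$$

Each level has at most one block of each age. If $I$ has level $j$ and age in $[2^p,2^{p+1})$, then every $s\in I$ satisfies

$$2^{p+j}\sigma\le u-s<2^{p+j+2}\sigma.$$

For a fixed $p\ge0$ and a fixed parity of $j$, these blocks are therefore pairwise disjoint. Call this family a *chain*. It has at most $\nu=2^pJ$ blocks. The chains cover $\mathcal A_u$ except for at most $J$ blocks of age zero.

**Tests.** A *test* $\pi$ consists of a deadline $u$, a chain for $u$, a sign, and either a line $e$ or a site $i$ with $B_i>0$. For each block $I$ of its chain, set

$$Z_I(t)=\pm\frac{R_I(t)_e}{2|I|C_e}\qquad\text{or}\qquad Z_I(t)=\pm\frac{\lambda_I(u)\,(DR_I(t))_i}{2B_i},$$

respectively. By (6), $|Z_I(t)|\le1$. The collection of tests does not depend on the trace.

Let $W=(K+1)H$. All blocks of a test lie in $(u-W,u]$. Call $\lceil u/W\rceil$ the *epoch* of the test. Each deadline has at most $4N^2K$ tests, and each epoch has at most $K2^J$ deadlines. So an epoch has at most $P=4N^2K^22^J$ tests.

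With $\eta=\min\{1/2,\sqrt{\Lambda/\nu}\}$, define the *wealth* of a test as

$$\Phi_\pi(t)=2^{\lceil u/W\rceil}\prod_I\big(1+\eta Z_I(t)\big)>0.$$

**The selection rule.** For a block $I$ of level $j$, the definition of $R_I(t)$ gives

$$R_I(t+1)-R_I(t)=\sum_{s\in I:\ n_{j-1}(s)\le t<n_j(s)}\big(h^{t+1}(s)-h^t(s)\big).$$

This sum is empty unless both $t$ and $t+1$ lie in $I$. Since the blocks of a chain are disjoint, at most one factor of $\Phi_\pi$ can change between $t$ and $t+1$. When there is such a factor, every other block of the chain either ended before slot $t$ or has not yet begun. The other factors are then determined by $h^1,\dots,h^{t-1}$.

Only finitely many tests can change in one step. It follows that

$$\sum_\pi\big(\Phi_\pi(t+1)-\Phi_\pi(t)\big)=\ell_t\big(h^{t+1}|_{[1,t]}\big)-\ell_t(h^t),$$

where $\ell_t$ is a linear functional that is known *before* $h^t$ is selected. The policy selects

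$$h^t\in\arg\max_{h\in\mathcal H_t}\ell_t(h).$$

Whatever happens in slot $t+1$, the restriction of $h^{t+1}$ belongs to $\mathcal H_t$. The total change in wealth is therefore never positive.

**The bound.** Consider a test $\pi$ with deadline $u$ in epoch $a$. No test of an epoch beyond $a+1$ has changed by time $u$. Hence $\Phi_\pi(u)$ is at most the initial wealth of epochs $1,\dots,a+1$, which is at most $P2^{a+2}$. By (5),

$$\prod_I\big(1+\eta Z_I(u)\big)\le4P\le e^\Lambda.$$

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\sum_IZ_I(u)\le\eta\nu+\Lambda/\eta$. If $\nu\ge4\Lambda$, the right side equals $2\sqrt{\nu\Lambda}$. If $\nu<4\Lambda$, the trivial bound $\nu$ is already at most $2\sqrt{\nu\Lambda}$.

Now fix a line or a site, sum over the chains, and add the blocks of age zero with the same normalization. Since both signs are tested,

$$\Big|\sum_{I\in\mathcal A_u}Z_I(u)\Big|\le J+4\sum_{p:\,2^p<K}\sqrt{2^pJ\Lambda}\le15\sqrt{KJ\Lambda}\le\frac{\delta K}4.$$

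This is (7) for all lines and for sites with $B_i>0$. At the other sites, (7) follows from (6). ∎

### H. A price inequality

The remaining lower bounds use a form of weak duality. We assign random prices to the sites and let the planner store energy where prices are about to rise. A policy cannot foresee these changes, so it must make up the difference with its larger lines and batteries.

**Lemma 1.** *Let all batteries have size $b$. Let $r(t)$ be a random trace and $w(t)\in\mathbb R^V$ a uniformly bounded price process, both adapted to a filtration $(\mathcal F_t)$. Let $(y^*,f^*,q^*)$ be a feasible schedule with no loss of load, not necessarily adapted. Assume that $w_i(t)\ge0$ whenever $r_i(t)>0$, and that $\langle w(t),r(t)-y^*(t)\rangle=0$. Write $\Delta w(t)=w(t)-w(t-1)$, and suppose that for all large $t$,*

$$\mathbb E\langle\Delta w(t),q^*(t-1)\rangle\ge G,\qquad\mathbb E\big\|\mathbb E[\Delta w(t)\mid\mathcal F_{t-1}]\big\|_1\le A,$$

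$$\langle w(t),Df^*(t)-Df\rangle\le F\quad\text{for all }f\in\mathcal U\text{ with }|f|\le\beta C.$$

*Then every $(\alpha,\beta)$-policy that loses no load on these traces satisfies*

$$G\le F+\alpha bA/2. \tag{9}$$

*Proof.* The policy can depart from $r$ only by curtailing at sites with nonnegative price. Hence $\langle w,y\rangle\le\langle w,r\rangle=\langle w,y^*\rangle$ in each slot. With $z=q-q^*$, equation (1) gives, for large $t$,

$$\langle w(t),z(t)\rangle-\langle w(t-1),z(t-1)\rangle\le F+\langle\Delta w(t),q(t-1)\rangle-\langle\Delta w(t),q^*(t-1)\rangle.$$

The vector $q(t-1)$ is $\mathcal F_{t-1}$-measurable, with entries bounded by $\alpha b/2$. So the right side has expectation at most $F+\alpha bA/2-G$. Since $\langle w(t),z(t)\rangle$ is bounded, this number cannot be negative. ∎

### I. Proof of Theorem 2(b)

**The network.** Fix an integer $d\ge8$. Let

$$m=\lfloor d/(2\delta)\rfloor\ge4,\qquad \rho=dm^2,\qquad T_j=\rho^j,\qquad \gamma=\rho^{-d-1}.$$

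The sites are the torus $\Omega=\mathbb Z_m^d$ and a hub. For $1\le j\le d$, join each $\omega\in\Omega$ to $\omega+e_j$ by a line of susceptance $1/(2T_j)$ and capacity $1/T_j$. Join each $\omega$ to the hub by a line whose susceptance and capacity both equal $\gamma$. All batteries have size $b=46/m^2$.

Fix the angle of the hub at zero. Then $|f|\le\beta C$ holds exactly when $\|\theta\|_\infty\le\beta$. The net outflow is $-\gamma\sum_\omega\theta(\omega)$ at the hub and $M\theta$ on $\Omega$, where

$$M=\gamma\,\mathrm{Id}+\sum_{j=1}^d\frac{\mathrm{Id}-P_j}{T_j}$$

and $P_j$ averages over the two neighbours in direction $j$. The matrix $M$ is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Thus $M^{-1}$ is nonnegative, and its columns sum to $1/\gamma$.

**The randomness.** Each direction $j$ holds a hidden fair sign $\varepsilon_j$. In each slot $t\ge2$, independently of the past, at most one direction *fires*, direction $j$ doing so with probability $1/T_j$. When $j$ fires, a point $X\in\Omega$, initially 0, moves by $\varepsilon_je_j$. Directions $1,\dots,j$ then *restart*: their signs are disclosed and replaced by fresh independent hidden signs.

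All directions start in slot 1. Let $a_j(t)\ge1$ count the slots since direction $j$ last started or restarted, including slot $t$. Let $\mathcal F_t$ be generated by the firings and disclosures up to slot $t$. The current signs are uniform given $\mathcal F_t$.

**The planner.** For $x\in\Omega$, define

$$\phi_j^x(\omega)=\sin\frac{2\pi(\omega_j-x_j)}m\cdot\mathbf 1\{\omega_k=x_k\text{ for all }k>j\}.$$

Each $\phi_j^x$ sums to zero. It can be nonzero only where $j$ is the largest coordinate in which $\omega$ differs from $x$. These functions therefore have disjoint supports and vanish at $x$. Also, $\phi_j^{X(t)}$ is constant in time between restarts of direction $j$.

The planner's angles and charges on $\Omega$ are

$$\theta^*(t)=-\mathbf 1_{X(t)}-\sum_j\mathbf 1\{a_j(t)\le T_j\}\,\varepsilon_j(t)\,\phi_j^{X(t)},$$

$$q^*(t)=\sum_jq^j(t),\qquad q^j(t)=(a_j(t)\wedge T_j)\,\varepsilon_j(t)\,M\phi_j^{X(t)},$$

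with $q^*(0)=0$. Its charge at the hub is zero. Define

$$r(t)=y^*(t)=q^*(t)-q^*(t-1)+Df^*(t).$$

The hidden signs cancel in this expression. Indeed, $r(t)$ equals $\gamma$ at the hub, and on $\Omega$ it equals

$$-M\mathbf 1_{X(t)}-\sum_{j\text{ restarted in slot }t}q^j(t-1).$$

So the trace is adapted.

Disjointness of the supports gives $\|\theta^*\|_\infty\le1$. To bound the charge, note that $(\mathrm{Id}-P_k)\phi_j^x$ is zero for $k<j$, equals $(1-\cos\frac{2\pi}m)\phi_j^x$ for $k=j$, and is bounded by 1 for $k>j$. Using disjointness again,

$$\|q^*(t)\|_\infty\le\frac{2\pi^2}{m^2}+\gamma T_d+\sum_{j<k}\frac{T_j}{T_k}\le\frac{2\pi^2}{m^2}+\frac{1+2d}\rho\le\frac{23}{m^2}=\frac b2.$$

The trace is therefore balanced.

**The prices.** Let $w(t)=M^{-1}\mathbf 1_{X(t)}\ge0$ on $\Omega$, with price zero at the hub. For any flow with angles $\theta$, we have $\langle w(t),Df\rangle=\theta(X(t))$. The planner's angle at $X(t)$ is $-1$, so we may take $F=\delta$.

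The expected one-step change of $\mathbf 1_X$ is $-(M-\gamma\,\mathrm{Id})\mathbf 1_X$. Hence

$$\mathbb E[\Delta w(t)\mid\mathcal F_{t-1}]=-\mathbf 1_{X(t-1)}+\gamma w(t-1),$$

and we may take $A=2$.

Finally, $\phi_k^x(x\pm e_j)=0$ for $k\ne j$. So if direction $j$ fires in slot $t$, then

$$\langle\Delta w(t),q^*(t-1)\rangle=(a_j(t-1)\wedge T_j)\sin(2\pi/m).$$

Direction $j$ restarts with probability at most $2/T_j$ per slot. For large $t$, this gives

$$\mathbb E[a_j(t-1)\wedge T_j]\ge\sum_{a=0}^{T_j-1}(1-2a/T_j)^+\ge T_j/4.$$

Since $\sin(2\pi/m)\ge4/m$, each direction contributes at least $1/m$ in expectation, and we may take $G=d/m$.

Inequality (9) now reads $d/m\le\delta+46\alpha/m^2$. Since $0.4\,d/\delta\le m\le d/(2\delta)$,

$$\alpha\ge\frac{dm}{92}\ge\frac{d^2}{230\,\delta}.$$

We have $N=m^d+1\le(d/\delta)^d$ and $d\le\log N$, so $d\ge\log N/\log(\delta^{-1}\log N)$. Lastly, $d\le2m+2\le m^2$, so (2) gives $\kappa\le N^2\rho^d\le N^6$. ∎

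### J. Proof of Theorem 3

Number the sites $1,\dots,N$ around the ring. Take equal susceptances and batteries of size 2. The line $(N,1)$ has capacity $1/(\beta N)$, and all other lines have capacity $N$. By (2), $\kappa\le\beta N^4$.

Let $f_i$ be the flow from site $i$ to its successor. The Kirchhoff condition is $\sum_if_i=0$, so summation by parts gives

$$\sum_ii\,(Df)_i=Nf_N. \tag{10}$$

Let $\varepsilon(1),\varepsilon(2),\dots$ be independent fair signs, and let $X(0)$ be independent of them and uniform on $\{m+2,\dots,2m+1\}$. Set $X(t)=X(t-1)+\varepsilon(t)$, unless this leaves the range, in which case $X$ stays put. Each $X(t)$ is uniform. Let $\mathcal F_t$ be generated by $X(0),\varepsilon(1),\dots,\varepsilon(t)$.

Let $v^x$ and $u^x$ be the indicators of $\{i:1\le|i-x|\le m\}$ and $\{i:1\le|i-x|\le m+1\}$, respectively. Writing $X=X(t)$ and $\varepsilon=\varepsilon(t+1)$, define $q^*(0)=0$ and

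$$q^*(t)=\varepsilon v^X,\qquad r(t)=(4m+2)\mathbf 1_X-u^X-q^*(t-1),\qquad y^*(t)=r(t)-2m(1-\varepsilon)\mathbf 1_X.$$

The trace is adapted. The support of $q^*(t-1)$ lies within distance $m+1$ of $X$, so $X$ is the only site with a surplus. That surplus is at least $4m+1$, and the planner curtails at most $4m$ of it.

By (1), the planner's net outflows must be

$$Df^*(t)=(2m+2+2m\varepsilon)\mathbf 1_X-u^X-\varepsilon v^X.$$

This vector sums to zero and is symmetric about $X$. By (10), the Kirchhoff flow realizing it has $f_N^*=0$. Its other flows are partial sums of the outflows, and are at most $2m+1$ in absolute value. The schedule is thus feasible, and $U^*\equiv0$.

Take $w_i(t)=X(t)-i$. This price vanishes at the only site with a surplus, as Lemma 1 requires. By (10), $\langle w(t),Df\rangle=-Nf_N$, so $F=1$.

When $X$ moves, all prices change by $\varepsilon(t)$, and $\langle\Delta w(t),q^*(t-1)\rangle=2m$ for $t\ge2$. A move has probability $1-1/m$, so $G=2m-2$. The conditional drift of the prices vanishes except at the two ends of the range, where its $\ell_1$ norm is $N/2$. So $A=N/m$. Inequality (9) yields

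$$\alpha\ge\frac{m(2m-3)}N\ge\frac N{10}$$

for $m\ge5$. ∎

### K. Proof of Proposition 1

Let $N=2m$, and let the prices take each value in $\{1,\dots,m\}$ at exactly two sites. In each slot, independent hidden fair coins name a winner and a loser in every pair of equal price. The planner sends one unit from each loser to its winner. On every other line, it sends one unit towards the higher price.

Let $q^*(t)$ equal $+1$ at winners and $-1$ at losers, and define $r=y^*$ by (1). The hidden flows cancel against $q^*(t)$, so $r(t)$ does not depend on the current coins. The trace is balanced.

The coins are disclosed in the next slot. Winners' prices rise by one and losers' prices fall by one, except that no price leaves $\{1,\dots,m\}$. Each value is again taken twice.

Exactly $2m-2$ prices move, so $G=2m-2$. Only the four sites with extreme prices have a drift, of magnitude $1/2$ each, so $A=2$. Also, $\delta\sum_{ij\in E}|w_i-w_j|\le2\delta m^3$, so we may take $F=2\delta m^3$. Inequality (9) gives $\alpha\ge m-1-\delta m^3\ge N/3-1$. ∎

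## IV. Concluding Remarks

On a lossless network with controllable flows, and in particular on a radial network, a perfect-foresight design can be operated without forecasts. For parameters of polynomial spread, it suffices to enlarge the lines by a fixed fraction and the batteries by a polylogarithmic factor. No comparable guarantee holds for all meshed Kirchhoff networks with curtailment: a ring with one weak line can require a factor linear in $N$. This gives a worst-case argument for controllable links in sharing arrangements between distant sites.

Several questions remain. For controllable flows, we do not know where the true factor lies between $\log N$ and $\log^2N$, or whether the dependence on $\kappa$ can be removed. The proof of Theorem 3 relies on each site discarding only its own surplus, so it leaves open the case in which energy can be dumped anywhere. It would also be useful to allow losses in lines and batteries, and to find a decentralized policy with similar guarantees.

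## References

[1] V. Deulkar, J. Nair and A. A. Kulkarni, "Statistical economies of scale in battery sharing," arXiv:1912.00462, 2019.

[2] V. Deulkar and J. Nair, "Pareto-optimal energy sharing between battery-equipped renewable generators," arXiv:2005.09222, 2020.

[3] Y. Kanoria, A. Montanari, D. Tse and B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," arXiv:1110.4441, 2011.

[4] J. Qin, Y. Chow, J. Yang and R. Rajagopal, "Control of generalized energy storage networks," arXiv:1504.05661, 2015.

[5] B. Awerbuch, P. Berenbrink, A. Brinkmann and C. Scheideler, "Simple routing strategies for adversarial systems," in *Proc. FOCS*, 2001.

[6] A. Miller and B. Patt-Shamir, "Buffer size for routing limited-rate adversarial traffic," arXiv:1707.03856, 2017.

[7] A. Miller, B. Patt-Shamir and W. Rosenbaum, "With great speed come small buffers: Space-bandwidth tradeoffs for routing," arXiv:1902.08069, 2019.

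[8] C. Lenzen, T. Locher and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

[9] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[10] V. Vovk, A. Takemura and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

[11] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Programming*, vol. 7, 1974.

[12] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list," in *Proc. STOC*, 1987.

[13] W. Kuszmaul and A. Westover, "The variable-processor cup game," in *Proc. ITCS*, 2021.

[14] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.
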